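\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Dist}{\mathit{Dist}}
\newcommand{\Att}{\mathit{Att}}

\title{Discrimination of attractors in Kauffman networks\\ with input nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cell types are often identified from a few marker genes, and it is natural to ask when a few genes can be enough. We study the minimum number of sensor nodes that discriminate all attractors of an unbiased Kauffman network with $n$ nodes, of which $r$ are input nodes and the others have $k$ regulators each. In the critical case $k=2$, with $r\le n^{1/4}$ and a fixed number of noisy nodes, this number is $\Theta(r+\log n)$ with high probability. In the chaotic case, with $k\ge3$ fixed and $r\to\infty$, it exceeds $\min\{cn,e^{cr}\}$ with high probability for some $c=c(k)>0$, even without noise. Thus, when $r$ is a large constant multiple of $\log n$, a third regulator per node raises the number of sensors from logarithmic to linear.
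\end{abstract}

\section{Introduction}

A basic question about a complex network is how many \emph{sensor nodes} must be measured to learn its state \cite{liu}. For several classes of Boolean networks (BNs), recovering the initial state takes a constant fraction of all nodes \cite{sun,weiss}. A more modest goal is to recover the \emph{attractor}, that is, the steady state (singleton attractor) or cycle of states (periodic attractor) that the network has reached. Attractors model cell types \cite{kauffman}, and the sensors then play the role of marker genes.

There is evidence that this goal is much cheaper. Cheng, Tamura, Ching and Akutsu proved that two nodes discriminate any given pair of attractors, and they found small sensor sets in biological models \cite{cheng17}. Cheng, Ching, Guo and Akutsu allowed $K$ noisy nodes and gave algorithms that select sensors for a given list of attractors \cite{cheng20}. Borriello and Daniels observed that, in published models, singling out one of $m$ attractors takes at most about $\log_2m$ nodes on average \cite{borriello}. It is also known that a feedback vertex set always suffices in the absence of noise \cite{fiedler}. However, these results do not say how the minimum number of sensors for \emph{all} attractors grows with the size of a typical network.

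The standard model of a typical network is that of Kauffman \cite{kauffman}. It is critical when each node has $k=2$ regulators and chaotic when $k\ge3$ \cite{derrida}. For $k=2$, the mean number of attractors is superpolynomial \cite{samuelsson}, and physical arguments show that all but about $n^{2/3}$ nodes freeze and that the rest are driven by logarithmically many components \cite{flyvbjerg,socolar,kaufman}. For chaotic networks, the closest work is that of Marcus, Turner, Bunin and Derrida \cite{marcus}. They computed the first two moments of the number of singleton attractors, and found that these attractors form clusters whose members differ near short cycles.

In this paper, we study the discrimination problem of \cite{cheng20} in Kauffman networks with $r$ \emph{input nodes}. Such nodes keep their values, represent external conditions, and are common in biological models \cite{borriello}. We first show that for $k=2$, $0\le r\le n^{1/4}$ and fixed $K$, the minimum number of sensors is $\Theta(r+\log n)$ with high probability, and that the sensors can be found without computing any attractor. We then prove our main result: for fixed $k\ge3$ and $r\to\infty$, more than $\min\{cn,e^{cr}\}$ sensors are needed with high probability. Hence $O(\log n)$ input nodes can force us to observe a constant fraction of the network. Finally, we show that the same bound holds for singleton attractors alone with probability at least $0.4$, although their mean number is only $2^r$. We remark that the case of $k\ge3$ with bounded $r$ is not settled here.

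\section{Discrimination of Attractors in Kauffman Networks}

\begin{table}[t]
\caption{List of Notations}\label{tab}
\centering\small
\begin{tabular}{cl}
\hline
$n$, $r$, $k$, $K$ & Numbers of nodes, input nodes, wires per regular node, and noisy nodes\\
$f_v$, $u_i(v)$ & Rule of $v$, and the node read by its $i$-th wire\\
$U$ & Set of nodes that do not freeze\\
$\sigma_K$ & Minimum number of sensor nodes\\
\hline
$s_*$ & Limit of $|U|/n$ in Section \ref{sec:chaos}\\
$d_*$ & Typical normalized distance between two steady states\\
$\Lambda$ & Growth rate of the cycles on which twin attractors are built\\
$X_y$ & Steady states of a clamped network\\
\hline
\end{tabular}
\end{table}

Table \ref{tab} collects the main symbols. Let $V$ be a set of $n$ nodes. Of these, $r$ are input nodes and obey $x_v(t+1)=x_v(t)$. The others are \emph{regular} and obey
\[
x_v(t+1)=f_v\big(x_{u_1(v)}(t),\dots,x_{u_k(v)}(t)\big).
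\]
Each $u_i(v)$ is uniform in $V$, each rule $f_v$ is uniform among the $2^{2^k}$ Boolean functions, and all choices are independent. We say that $v$ \emph{owns} $k$ \emph{wires}, and that the $i$-th wire (and also $v$) \emph{reads} $u_i(v)$. A \emph{walk} from $v$ is a sequence of wires, the first owned by $v$ and each later one owned by the node that the previous one reads. A \emph{cycle} is a closed walk with no repeated node. We abbreviate ``with probability tending to $1$ as $n\to\infty$'' to w.h.p.

Following \cite{cheng20}, let $\Dist(\Att,\Att',S)$ be the number of nodes of $S$ whose time series differ in the attractors $\Att$ and $\Att'$, minimized over all relative time shifts.

\begin{definition}[Minimum discriminator for all attractors]\mbox{}\\
{\bf Input}: A BN and an integer $K\ge0$.\\
{\bf Output}: A smallest set $S\subseteq V$ such that all attractors $\Att,\Att'$ satisfy
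\[
\Dist(\Att,\Att',S)\ge\min\{2K+1,\ \Dist(\Att,\Att',V)\}.
\]
Its size is denoted by $\sigma_K$.
\end{definition}

This is the problem {\bf MinDattNN} of \cite{cheng20} whenever the latter is feasible. Clearly $\sigma_K\ge\sigma_0$.

\subsection{Frozen Nodes}

A regular node \emph{freezes} if its rule becomes constant after the values of the nodes frozen earlier are substituted \cite{flyvbjerg}. Let $U$ be the set of nodes that never freeze. A frozen node has the same constant value in every attractor. A wire is \emph{live} if it reads a node of $U$. If each argument of a random rule is left free with probability $s$ and is fixed otherwise, then the rule remains nonconstant with probability
\[
\psi(s)=1-\E\,2^{1-2^J},\qquad J\sim\Bin(k,s).
\]

We describe $U$ by a device from bootstrap percolation \cite{janson}. Give each regular node a uniform rule $g_v$ and uniform numbers $\xi_{v,1},\dots,\xi_{v,k}\in\{1,\dots,n\}$, all independent. Let $F_t$ be the set of $v$ for which $g_v$ becomes constant when the arguments with $\xi_{v,i}\le t$ are set to $0$. Let $\tau=\min\{t\ge0:|F_t|\le t\}$. Note that $|F_t|\sim\Bin(n-r,1-\psi(1-t/n))$.

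\begin{lemma}\label{lem:core}
The random network can be constructed from these variables so that $V\setminus U=F_\tau$, $|U|=n-\tau$, each $f_v$ equals $g_v$ up to negation of arguments, and the live wires are those with $\xi_{v,i}>\tau$. Given $\tau$, all $g_v$ and all $\min\{\xi_{v,i},\tau+1\}$, the live wires read independent uniform nodes of $U$.
\end{lemma}

\begin{proof}
The sets $F_t$ increase, so $|F_\tau|=\tau$. For $t=1,\dots,\tau$, let $z_t$ be the first node of $F_{t-1}$ not chosen earlier, and let $c_t$ be the constant value of its restricted rule. List the remaining nodes in order as $z_{\tau+1},\dots,z_n$, and put $c_t=0$ for them. Define
\[
u_i(v)=z_{\xi_{v,i}},\qquad f_v(x_1,\dots,x_k)=g_v(x_1\oplus c_{\xi_{v,1}},\dots,x_k\oplus c_{\xi_{v,k}}).
\]
Then $F_t$ consists of the regular nodes whose rules become constant when $z_1,\dots,z_t$ are set to $c_1,\dots,c_t$. Hence $F_\tau$ is the frozen set. Moreover, the network determines the pairs $(z_t,c_t)$ one after another, and therefore all $g_v$ and $\xi_{v,i}$. The construction is thus an injection between two sets of equal size, so the network is uniform. The last claim holds because $\tau$ and the list $(z_t)$ do not depend on the exact values of the $\xi_{v,i}$ that exceed $\tau$.
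\end{proof}

\section{Discrimination of Attractors in Critical Networks}

In this section $k=2$. A \emph{source} is an input node or a cycle contained in $U$. Algorithm \ref{alg} is a noise-tolerant version of choosing a feedback vertex set \cite{fiedler}, applied after the frozen nodes have been removed.

\begin{algorithm}[ht]
\caption{Sensor selection for critical networks}\label{alg}
\begin{algorithmic}[1]
\State Compute $U$ and list the sources; $S\gets\emptyset$
\For{each source}
\State Search $U$ breadth first from the source, moving from a node to the nodes that read it
\State Add the first $2K+1$ nodes found to $S$, source nodes first (all nodes found, if fewer)
\EndFor
\State \Return $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:crit}
Let $k=2$ and $0\le r\le n^{1/4}$, and fix $K\ge0$ and $\varepsilon>0$. Then w.h.p.
\[
(1-\varepsilon)\Big(r+\frac{2K+1}{6}\ln n\Big)\le\sigma_K\le(2K+1)\Big(r+\frac{1+\varepsilon}{3}\ln n\Big),
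\]
and Algorithm \ref{alg} returns a discriminator within the upper bound.
\end{theorem}

\begin{proof}
\emph{Size of $U$.} Here $\psi(s)=s-s^2/8$. Put $Y(j)=n-|F_{n-j}|$. Then $\nu=|U|$ is the largest $j$ with $Y(j)\ge j$, and $\E Y(j)=j-j^2/(8n)+O(r)$. The process $Y(j)-r$ counts how many of $n-r$ independent, identically distributed variables are at most $j$. Hence $(Y(j)-\E Y(j))/(1-\psi(j/n))$ is a martingale. For $M\ge n^{2/3}$, Doob's inequality shows that $Y(j)\ge j$ for some $j\in[M,2M]$ with probability $O(n^2/M^3)$. Summing over dyadic $M$ gives $\Pr(\nu\ge xn^{2/3})=O(x^{-3})$.

By the central limit theorem, $n^{-1/3}(Y(xn^{2/3})-xn^{2/3})$ converges in finite-dimensional distributions to $B(x)-x^2/8$, where $B$ is Brownian motion. Almost surely this limit is positive at some $x=2^{-i}$. So $n^{2/3}/\nu$ is also bounded in probability.

Call a node of $U$ a \emph{junction} if it owns two live wires, and let $b$ be the number of junctions. On average, $O(x^2n^{1/3})$ nodes have both $\xi_{v,i}>n-xn^{2/3}$. It therefore suffices to condition as in Lemma \ref{lem:core} and assume that $\nu=\Theta(n^{2/3})$ and $b=O(\sqrt\nu)$. Once the frozen values are substituted, each other regular node of $U$ copies or negates one node of $U$.

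\emph{Number of cycles.} By Maclaurin's inequality, the mean number of cycles of length $\ell$ in $U$ is at most
\[
(\ell-1)!\binom{\nu}{\ell}\Big(\frac{1+b/\nu}{\nu}\Big)^{\ell}\le\frac1\ell\exp\Big(\frac{\ell b}{\nu}-\frac{\ell(\ell-1)}{2\nu}\Big).
\]
The sum over $\ell$ is $\frac12\ln\nu+O(1)$. Call a cycle \emph{pure} if it has no junction. For $\ell\le\sqrt\nu$, the mean number of pure cycles of length $\ell$ is $(1-O(\ell/\sqrt\nu))/\ell$. So the mean number of cycles that are not pure is $O(1)$. The events that two distinct pure cycles occur are either independent or incompatible, so any count of pure cycles has variance at most its mean. Thus w.h.p.\ $U$ contains $(\frac13+o(1))\ln n$ cycles, and $(\frac16+o(1))\ln n$ of them are pure with length in $[2K+3,\nu^{1/4}]$.

\emph{Upper bound.} The mean number of junctions with a walk of length at most $2K$ in $U$ to a source of at most $2K$ nodes is $O((r+1)b/\nu)=o(1)$. Assume that there is none.

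Fix two attractors and a shift, and let $D\subseteq U$ be the set of nodes whose series differ. By periodicity, every regular node of $D$ reads a node of $D$. So every node of $D$ has a walk within $D$ to a source contained in $D$. All sensors selected for such a source belong to $D$, because copying and negating preserve a difference. If one of these sources has $2K+1$ sensors, then $|D\cap S|\ge2K+1$. Otherwise all their searches were exhausted, and $D\subseteq S$. Minimizing over shifts shows that $S$ is a discriminator, and the cycle count bounds its size.

\emph{Lower bound.} Take an input node or a pure cycle, with $\ell$ nodes. Let $T$ consist of this source and all nodes of $U$ that reach it by a walk in $U$ without junctions. These sets are disjoint for distinct sources. The tree that $T$ attaches to each source node is dominated by a branching process with $\Bin(\nu,1/\nu)$ offspring. This process survives $j$ generations with probability $O(1/j)$, and each generation has mean size $1$. The wires of junctions are independent of $T$. With $j=\lceil\nu^{1/4}\rceil$, some junction reads $T$ with probability
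\[
O(\ell/j+b\ell j/\nu)=O(\ell\nu^{-1/4}).
\]
On average, this affects $O(r\nu^{-1/4})$ input nodes and $O(1)$ pure cycles of length at most $\nu^{1/4}$.

Every other such $T$ evolves independently of $U\setminus T$, and conversely. A pure cycle of length $\ell\ge2K+3$ has $2^\ell$ states, all periodic with period at most $2\ell<2^\ell$. It therefore has two distinct orbits. The series of any one of its nodes determines the trajectory of the cycle, so the two orbits differ at all $\ell$ nodes under every shift. Combining them with one periodic trajectory outside $T$ shows that $T$ must contain $2K+1$ sensors. In the same way, the set $T$ of an input node must contain a sensor. Summing gives the lower bound.
\end{proof}

\section{Discrimination of Attractors in Chaotic Networks}\label{sec:chaos}

We now fix $k\ge3$. The lower bound comes from \emph{twin} attractors, which differ only on one cycle.

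\begin{example}
Let $v_4,v_5$ be input nodes, and let $v_1,v_2,v_3$ have the rules $x_2\wedge x_4$, $x_1$ and $x_1\vee x_5$. The value $x_4=1$ opens the cycle $\{v_1,v_2\}$, and $x_5=1$ hides it from $v_3$. So $00111$ and $11111$ are singleton attractors, and every discriminator contains $v_1$ or $v_2$.
\end{example}

In a random network, the nodes that open and hide a cycle are usually far from all input nodes. We show that their values can nevertheless be prescribed, because fixing a few coordinates of a random steady state leaves almost all other marginals nearly unchanged.

Until Theorem \ref{thm:chaos}, we assume that
\[
r\to\infty,\qquad r\le\lceil\kappa\ln n\rceil,\qquad\text{and we put}\quad N=e^{r/\kappa}.
\]
Here $\kappa$ is a large constant chosen later. Note that $N\to\infty$ and $N=O(n)$. We use two standard facts. For every $\varepsilon>0$ there is $\delta>0$ such that w.h.p.
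\begin{itemize}
\item[(S1)] every set of $j\le\delta n$ nodes contains both ends of at most $(1+\varepsilon)j$ wires;
\item[(S2)] every set of at most $\delta n$ nodes is read by at most $\varepsilon n$ wires.
\end{itemize}
Indeed, the failure probabilities are at most $\sum_{1\le j\le\delta n}(e2^k(j/n)^\varepsilon)^j$ and $2^{(k+1)n}\delta^{\varepsilon n}$.

\subsection{Switchable Wires and Soft Nodes}

The \emph{side nodes} of a wire are the nodes read by the other $k-1$ wires of its owner. A wire is \emph{switchable} if some values of the other arguments make the rule ignore it, and some make the rule depend on it. This has probability $a_0=1-2^{1-2^{k-1}}$. A switchable wire is \emph{two-signed} if the rule can be made to copy it and can also be made to negate it. A switchable wire is \emph{good} if its side nodes lie in $U$.

For all $j\ge0$ we have $2^{1-2^j}-2^{1-2^{j+1}}\le\frac98\,3^{-j}$. Hence, on $[\frac34,1]$,
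\begin{equation}\label{eq:contr}
0\le\psi'(s)\le\tfrac98\,k\,(1-\tfrac23s)^{k-1}\le\tfrac{27}{32}.
\end{equation}
Since $\psi(1)=1-2^{1-2^k}\ge\frac{127}{128}$, the map $\psi$ is a contraction of this interval into itself. Its fixed point $s_*$ satisfies $1-s_*\le\frac{32}{5}2^{1-2^k}$. Put $a=a_0s_*^{k-1}$. Then
\begin{equation}\label{eq:Lambda}
k(1-a)\le k(1-a_0)+k(k-1)(1-s_*)<0.7,\qquad \Lambda:=ka\,e^{-k(1-a)}>2.3\,e^{-0.7}>1.
\end{equation}

The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:cycle}
For every $\eta>0$ there is $c_0=c_0(k,\eta)>0$ such that w.h.p.\ every set of at most $c_0n$ nodes is avoided by a cycle $C$ with these properties: its length is at most $(1+\eta)\ln n/\ln\Lambda$, one of its wires is two-signed, and every wire that reads a node of $C$ is good.
\end{lemma}

We also need a quantitative form of not being frozen. Put $\mu_0(v)=\frac12$. For regular $v$, let $\mu_{j+1}(v)$ be the probability that $f_v=1$ when its arguments are independent with means $\mu_j(u_i(v))$. For other nodes let $\mu_{j+1}(v)=\frac12$. Let $h=\lfloor\ln n/(10\ln k)\rfloor$ and $\mu=\mu_h$. Given $\theta\in(0,\frac12)$, a node is \emph{soft} if $\theta\le\mu(v)\le1-\theta$. A switchable wire is \emph{$\theta$-good} if its side nodes are soft.

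Let $s_j(\theta)$ be the probability that $\theta\le\mu_j\le1-\theta$ at the root of a $k$-ary tree of depth $j$ with independent uniform rules. Put $a_\theta=a_0s_h(\theta)^{k-1}$. As $k^h\le n^{1/10}$, we have:
\begin{itemize}
\item[(T)] with probability $1-O(n^{-1/2})$, the walks of length at most $h$ from two given regular nodes form two disjoint trees of regular nodes.
\end{itemize}

\begin{lemma}\label{lem:soft}
W.h.p.\ $|U|=(s_*+o(1))n$, and at most $(s_*+o(1))n$ nodes are soft. Let $\varepsilon>0$ and let $\theta$ be small enough in terms of $k,\varepsilon$. Then $s_h(\theta)\ge s_*-\varepsilon$ for large $n$, and w.h.p.\ all but $2\varepsilon n$ nodes of $U$ are soft.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, w.h.p.\ $(|F_t|-t)/n=s-\psi(s)+o(1)$ for all $t$, where $s=1-t/n$. By (\ref{eq:contr}), $s-\psi(s)$ is positive above $s_*$ and negative just below it. This gives the size of $U$.

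Let $U_h\supseteq U$ be the set of nodes that survive $h$ parallel rounds of freezing. Every soft node lies in $U_h$. By (T) and Chebyshev's inequality, w.h.p.\ $|U_h|/n=\psi^h(1)+o(1)=s_*+o(1)$, and the fraction of soft nodes is $s_h(\theta)+o(1)$. It remains to show that $\bar s=\lim_{\theta\to0}\liminf_{j}s_j(\theta)$ is at least $s_*$.

We use the Derrida--Pomeau map \cite{derrida}
\[
\varphi(d)=\tfrac12\big(1-(1-d)^k\big).
\]
It is concave and $\varphi(\frac38)>\frac38$, so it has a unique positive fixed point $d_*\in(\frac38,\frac12)$. Two independent uniform assignments to the leaves of the tree give different values at the root with probability $\varphi^j(\frac12)$. Thus $\E\,2\mu_j(1-\mu_j)=\varphi^j(\frac12)\ge d_*$, and so $\bar s\ge2d_*>\frac34$.

Now fix each child of the root that is not soft at its more likely value. If the rule remains nonconstant, both outputs have probability at least $\theta^k$. Hence $s_{j+1}(\theta^k)\ge\psi(s_j(\theta))$, which gives $\bar s\ge\psi(\bar s)$. By (\ref{eq:contr}), $\bar s\ge s_*$.
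\end{proof}

\subsection{Steady States of Clamped Networks}

A \emph{clamped network} is a random network on $n'=n-O(\log n)$ nodes with $r$ input nodes and a set $R$ of $O(\log n)$ further nodes that have no rule or wires. Statement (T) still holds. For $y\in\{0,1\}^R$, let $X_y$ be the set of states $x$ with $x_R=y$ that satisfy the equation $x_v=f_v(x_{u_1(v)},\dots,x_{u_k(v)})$ at every regular node. Given the wiring, each equation holds independently with probability $\frac12$, so $|X_y|$ has conditional mean $2^r$.

For $p,q\in[0,1]^{n'}$, let $d(p,q)$ be the average over nodes of $p_v(1-q_v)+q_v(1-p_v)$, and let $\|p\|^2$ be the average of $p_v^2$. The function $d$ is affine in each argument, equals the normalized Hamming distance on states, and satisfies
\begin{equation}\label{eq:polar}
2\|p-q\|^2=2d(p,q)-d(p,p)-d(q,q).
\end{equation}
A pair of states is \emph{atypical} if $|d(x,x')-d_*|>n^{-1/3}$. Put
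\[
\rho=\varphi'(d_*)=\tfrac k2(1-d_*)^{k-1}\le\tfrac k2(\tfrac58)^{k-1}<0.59 .
\]
The pair count in the next proof, and its limit $1/(1-\rho)$, follow the calculation in \cite{marcus} for networks without input nodes. Conditioning on short cycles to remove variance is an idea of Robinson and Wormald \cite{robinson}.

\begin{lemma}\label{lem:moment}
There is $\beta=\beta(k)>0$ such that the following hold for $\kappa\ge1/\beta$, uniformly in $y,y'$.
\begin{itemize}
\item[(a)] The mean number of atypical pairs in $X_y\times X_y$ is $O(4^re^{-\beta r})$.
\item[(b)] $\E|X_y|^2=(1+o(1))4^r/(1-\rho)$, and $\E(|X_y|-|X_{y'}|)^2=O(4^rN^{-1/4})$.
\item[(c)] $\E\sum_{x\in X_y}(d(x,\mu)-d_*)^2=O(2^rn^{-\beta})$, and $\E(d(\mu,\mu)-d_*)^2=O(n^{-\beta})$.
\item[(d)] For fixed $L$, let $\mathcal G_L$ be the event that there is no cycle of length at most $L$. Then $\Pr(|X_y|<2^{r-1}\mid\mathcal G_L)\le\varepsilon_L+o(1)$, where $\varepsilon_L\to0$ as $L\to\infty$.
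\end{itemize}
\end{lemma}

\begin{proof}
Let $n_0$ be the number of regular nodes. On two states at distance $d$, a random regular node outputs each of $01,10$ with probability $\varphi(d)/2$, and each of $00,11$ with probability $(1-\varphi(d))/2$. Fix both states on the non-regular nodes, with $i=O(\log n)$ disagreements there. The mean number of pairs of solutions with $j$ further disagreements is then
\[
B_i(j)=\Pr\big(\Bin(n_0,\varphi((i+j)/n'))=j\big).
\]

(a) As $\varphi'(0)\ge\frac32$, there is $\delta>0$ such that the binomial mean is at least $1.4(i+j)$ for $j\le\delta n$. For these $j$, Chernoff's bound gives $B_i(j)\le e^{-\gamma(i+j)}$ with an absolute constant $\gamma>0$. Summing over $j$ and over the two assignments to the input nodes gives $O(2^r(1+e^{-\gamma})^r)$, which is $O(4^re^{-\beta r})$ for small $\beta$.

Call $j$ \emph{central} if $|j/n-d_*|\le\frac12n^{-1/3}$. If $j>\delta n$ is not central, then it differs from the binomial mean by $\Omega(n^{2/3})$, so $B_i(j)\le\exp(-\Omega(n^{1/3}))$. Pairs with central $j$ are not atypical, and (a) follows.

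(b) For central $j$, the logarithm of the binomial probability has derivative $O(n^{2/3})$ in the success probability. Hence $B_i(j)=(1+O(in^{-1/3}))B_0(j)$. With $W=\sum_{j\text{ central}}B_0(j)$, we obtain
\[
4^{-r}\,\E|X_y||X_{y'}|=(1+O(n^{-1/4}))W+O(e^{-\beta r}).
\]
For central $j$ we have $j-n_0\varphi(j/n')=(1-\rho+o(1))(j-nd_*)+O(\log n)$. Stirling's formula turns $W$ into a Gaussian sum with limit $1/(1-\rho)$. Both claims follow, since $W$ does not depend on $y,y'$.

(c) Condition on $x\in X_y$. The wiring remains uniform, and the rules are independent and uniform apart from one entry each. Consider a tree as in (T) with uniform values at its leaves. A node of this tree outputs $x_v$ if all its arguments agree with $x$, and outputs a fair bit otherwise. So the term of $d(x,\mu)$ at the root has mean $\varphi^h(\frac12)$, and the terms at the roots of disjoint trees are independent. By (T),
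\[
\E\big[(d(x,\mu)-\varphi^h(\tfrac12))^2\mid x\in X_y\big]=O(n^{-1/2}).
\]
By concavity, $|\varphi^h(\frac12)-d_*|\le\rho^h$, which is polynomially small in $n$. Decreasing $\beta$ if necessary gives the first claim. The same argument without conditioning gives the second.

(d) By the method of moments, the numbers of cycles of lengths $\ell\le L$ converge to independent Poisson variables with means $k^\ell/\ell$. Now condition on a given pair with central $j$ being a pair of solutions. The regular nodes remain independent, and the law of the wires of each has bounded density with respect to the uniform law. The mean number of wires of $v$ that read disagreeing nodes tends to $k/2$ if $v$ itself disagrees, and to $kd_*/(2-2d_*)$ otherwise. The resulting $2\times2$ mean matrix has row sums $k$, so its eigenvalues are $k$ and
\[
\frac k2\cdot\frac{1-2d_*}{1-d_*}=\rho .
\]
The method of moments now gives the Poisson means $(k^\ell+\rho^\ell)/\ell$. The other pairs contribute $o(4^r)$, and therefore
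\[
4^{-r}\,\E\big[|X_y|^2\mid\mathcal G_L\big]\to\frac{1}{1-\rho}\exp\Big(-\sum_{\ell\le L}\frac{\rho^\ell}{\ell}\Big)=\exp\Big(\sum_{\ell>L}\frac{\rho^\ell}{\ell}\Big).
\]
The conditional mean is $2^r$, so Chebyshev's inequality proves (d).
\end{proof}

Short cycles can prevent the original network from having any singleton attractor. We shall confine their effect to a bounded set $D_0$. For a set $\Gamma$ of regular nodes, let $Z_\Gamma$ be the number of states that vanish on $\Gamma$ and satisfy the equations of all regular nodes outside $\Gamma$.

\begin{lemma}\label{lem:short}
Let $\kappa\ge1/\beta$ and let $\theta$ be small enough in terms of $k$. For every $\varepsilon>0$ there is $M$ such that, with probability at least $1-\varepsilon-o(1)$, there are sets of regular nodes $\Gamma\subseteq D_0$ with these properties: $|D_0|\le M$; each node of $D_0$ reads a node of $D_0$; the wires that read $D_0$ from outside are $\theta$-good and number at most $M$; and $Z_\Gamma\ge2^{r-1}$.
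\end{lemma}

\begin{proof}
Choose $L$ with $\varepsilon_L<\varepsilon/2$. Let $\Gamma$ be the union of the \emph{short} cycles, those of length at most $L$. W.h.p.\ they are disjoint, and their number is bounded in probability. Put $\lambda=\sum_{\ell\le L}k^\ell/\ell$. The presence of a given bounded family $\mathcal F$ of disjoint short cycles is independent of the network in which its nodes are clamped. If $\mathcal F$ is the family of all short cycles, that network satisfies $\mathcal G_L$. By Lemma \ref{lem:moment}(d),
\[
\Pr(Z_\Gamma<2^{r-1})\le\sum_{\mathcal F}\Pr(\mathcal F\text{ is present})\,e^{-\lambda}\varepsilon_L+o(1)\le\varepsilon_L+o(1).
\]

Obtain $D_0$ from $\Gamma$ by repeatedly adding the owner of any wire that reads the current set and is not $\theta$-good. Condition on the presence of one short cycle, and run this process from it, exposing also the depth-$h$ trees of the side nodes. A bounded number of steps exposes $O(n^{1/10})$ nodes, so w.h.p.\ no node is met twice. These steps can thus be coupled with a branching process in which each node is read by a Poisson$(k)$ number of new wires, each $\theta$-good independently with probability $a_\theta$. By (\ref{eq:Lambda}) and Lemma \ref{lem:soft}, its mean offspring number is $k(1-a_\theta)\le0.8$. Since the mean number of short cycles is bounded, both $|D_0|$ and the number of wires reading $D_0$ are bounded in probability.
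\end{proof}

\subsection{Construction of Twin Attractors}

Fix $\theta$ and constants $A,M$. A triple $(\Gamma,D_0,C)$ is a \emph{candidate} if:
\begin{itemize}
\item[(i)] $\Gamma\subseteq D_0$, and $D_0$ is a set of at most $M$ regular nodes, each reading a node of $D_0$;
\item[(ii)] $C$ is a cycle with a two-signed wire, it is disjoint from $D_0$, and no node of $D_0$ reads it;
\item[(iii)] the wires owned outside $D_0$ that read $D=D_0\cup C$ are $\theta$-good and number at most $A\ln N$;
\item[(iv)] $Z_\Gamma\ge2^r/\ln N$.
\end{itemize}
A candidate is \emph{realized} if there are two states that differ exactly on $C$ such that each of the two subcubes obtained by freeing the coordinates in $D_0$ is mapped into itself. As $D_0$ does not read $C$, the dynamics on $D_0$ is the same in both subcubes. Any periodic orbit of this dynamics then gives two attractors that agree outside $C$ and have opposite constant values on $C$.

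\begin{lemma}\label{lem:twin}
Let $\alpha=\min\{\beta/4,1/12\}$, and let $\kappa$ be large enough in terms of $k,\theta,A$. For every fixed $M$ and every $\ell_0=\ell_0(n)$, w.h.p.\ at most $\Lambda^{\ell_0}N^{-3\alpha/4}$ candidates with $|C|\le\ell_0$ are not realized.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the event that at most $(s_*+o(1))n$ nodes are soft and that each node is reached by walks of length at most $h$ from at most $n^{2/3}$ nodes. By comparison with a branching process, the latter count has second moment $O(k^{2h})=O(n^{1/5})$ for each node. So $\mathcal H$ holds w.h.p., by a union bound and Lemma \ref{lem:soft}. We bound the mean number of unrealized candidates on $\mathcal H$.

\emph{Step 1: conditioning.} Fix $\Gamma$, $D_0$ and $C$, with $|C|=\ell\le A\ln N$. Condition on the wires owned by $D_0$, subject to (i), and on the presence of $C$. For given $\ell$, the probabilities of all these conditions sum to $O(k^\ell)$.

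Next fix the \emph{pattern}, that is, the set of remaining wires that read $D$, subject to the size bound in (iii). Let $R$ be the set of their owners outside $D$. A node of $C\cup R$ is \emph{single} if exactly one of its wires reads $D$. Its other wires are \emph{side wires}, and $t\le kA\ln N$ denotes the total number of side wires. Given the pattern, $V\setminus D$ with $R$ clamped is a clamped network, which we call the \emph{outer network}. The outer network, the rules on $D\cup R$ and the side wires are independent, and each side wire reads a uniform node of $V\setminus D$.

An outer node is \emph{tainted} if it has a walk of length at most $h$ to $R$; this includes the nodes of $R$. It is \emph{acceptable} if it is tainted or is soft in the outer network. Untainted nodes have the same value of $\mu$ in both networks, so all side wires of a candidate read acceptable nodes. On $\mathcal H$, the tainted nodes form a fraction $O(n^{-1/4})$, and the acceptable nodes form a fraction at most $s=s_*+o(1)$. We discard outer networks that violate these two bounds. Given any other outer network, all side wires read acceptable nodes with probability at most $s^t$.

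Give a pattern the weight $\Pr(\text{pattern})\cdot\tilde a^{\#\{\text{single nodes}\}}$, where $\tilde a=a_0s^{k-1}=a+o(1)$. This bounds the probability of a candidate with that pattern on $\mathcal H$. Without the size bound, the sum of the weights factorizes over nodes. A node of $C$ contributes $\tilde a+O(|D|/n)$, and a regular node outside $D$ contributes
\[
1-k(1-\tilde a)|D|/n+O(|D|^2/n^2).
\]
The total weight is therefore $O((\tilde a e^{-k(1-\tilde a)})^\ell)$. For patterns in which some node of $C\cup R$ is not single, this bound gains a factor $O(|D|^2/n)$.

It now suffices to prove the following claim. \emph{Given a pattern in which all nodes of $C\cup R$ are single, and given that their wires reading $D$ are switchable, the probability of an unrealized candidate on $\mathcal H$ is $O(s^tN^{-\alpha}\ln N)$.} Indeed, the required mean is then at most
\[
O(N^{-\alpha}\ln N)\sum_{\ell\le\min\{\ell_0,A\ln N\}}(\Lambda+o(1))^\ell\le\Lambda^{\ell_0}N^{-\alpha+o(1)},
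\]
and Markov's inequality applies. We call an event \emph{negligible} if its intersection with the event that all side wires read acceptable nodes has probability $O(s^tN^{-\alpha}\ln N)$. The event that some side wire reads a tainted node is negligible. So is any event of probability $O(N^{-\alpha})$ that depends only on the outer network and the rules.

\emph{Step 2: prescribed values.} For each $v\in R$, prescribe values on its side wires that make $f_v$ ignore the wire reading $D$, and let $y_v$ be the resulting output. For each $v\in C$, prescribe values that make $f_v$ copy or negate its wire on $C$. Using the two-signed wire, make the number of negations even, so that $C$ has two complementary steady states. These choices depend only on the rules on $C\cup R$.

Suppose that some $x\in X_y$ gives every side wire its prescribed value. Extend $x$ by either steady state of $C$ and by arbitrary values on $D_0$. Then no node outside $D_0$ changes, so the candidate is realized. We show that the failure to find such an $x$ is negligible when (iv) holds.

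\emph{Step 3: $X_y$ is large.} Switchability is preserved when the output of a rule is negated. We may therefore negate the rules on $(D\cup R)\setminus\Gamma$ independently with probability $\frac12$, after everything else has been chosen. Each equation at these nodes then holds independently with probability $\frac12$. So the conditional mean of $Z_\Gamma$ is the average of $|X_{y'}|$ over $y'\in\{0,1\}^R$. If $|X_0|\le2^{r+1}N^{-\alpha}$, then (iv) has conditional probability at most
\[
\Big(2N^{-\alpha}+2^{-r-|R|}\sum_{y'}\big||X_{y'}|-|X_0|\big|\Big)\ln N .
\]
This bound depends only on the outer network, and its mean is $O(N^{-\alpha}\ln N)$ by Lemma \ref{lem:moment}(b). Also, $\big||X_y|-|X_0|\big|>2^rN^{-\alpha}$ has probability $O(N^{2\alpha-1/4})=O(N^{-\alpha})$. Apart from negligible events, (iv) thus implies $|X_y|\ge2^rN^{-\alpha}$.

By Lemma \ref{lem:moment}(a), (c) and Markov's inequality, we may further assume that $X_y\times X_y$ has at most $4^re^{-\beta r/2}$ atypical pairs, and that
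\[
\sum_{x\in X_y}(d(x,\mu)-d_*)^2\le2^rN^{-3\alpha},\qquad|d(\mu,\mu)-d_*|\le N^{-\alpha},
\]
where $\mu$ is computed in the outer network. If $p$ is the mean vector of $X_y$, it follows that $|d(p,\mu)-d_*|\le N^{-\alpha}$.

\emph{Step 4: imposing the values.} Let $X'\subseteq X_y$ be \emph{any} set with $|X'|\ge(\theta/2)^t|X_y|$, and let $p'$ be its mean vector. In each of $X'\times X'$, $X'\times X_y$ and $X_y\times X_y$, the fraction of atypical pairs is at most
\[
N^{-\beta\kappa/2}N^{2\alpha}(2/\theta)^{2kA\ln N}\le N^{-1},
\]
provided that $\kappa$ is large. So $d(p',p')$, $d(p',p)$ and $d(p,p)$ all equal $d_*+O(N^{-1/3})$. Applying (\ref{eq:polar}) to $p,p'$ and to $p,\mu$ gives $\|p'-\mu\|^2=O(N^{-\alpha})$. Hence all but $O(nN^{-\alpha})$ soft nodes take each of the values $0,1$ on at least a fraction $\theta/2$ of $X'$.

Start with $X'=X_y$ and expose the side wires one at a time. After each, keep in $X'$ only the states that give this wire its prescribed value. As long as no exceptional soft node is read, each soft node that is read retains a fraction at least $\theta/2$, so the preceding paragraph continues to apply. The probability that all side wires read soft nodes and one of them reads an exceptional node is $O(ts^{t-1}N^{-\alpha})$, which is negligible. Otherwise the final set $X'$ is nonempty. This proves the claim.
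\end{proof}

\subsection{Lower Bound on the Number of Sensor Nodes}

\begin{theorem}\label{thm:chaos}
For every $k\ge3$ there is $c>0$ such that the following holds w.h.p.\ whenever $r=r(n)\to\infty$. For every $S\subseteq V$ with $|S|\le\min\{cn,e^{cr}\}$, there are attractors $\Att,\Att'$ with
\[
\Dist(\Att,\Att',S)=0\quad\text{and}\quad\Dist(\Att,\Att',V)\ge c\min\{r,\ln n\}.
\]
In particular, $\sigma_K>\min\{cn,e^{cr}\}$ for every $K\ge0$, and $\sigma_K=\Theta(n)$ if $r\ge c^{-1}\ln n$.
\end{theorem}

\begin{proof}
We choose the constants in order. Take $\alpha$ from Lemma \ref{lem:twin}, and $c_0$ from Lemma \ref{lem:cycle} with $\eta=\alpha/2$. Let $S_1$ be the set of nodes read by a wire that is good but not $\theta$-good. The owner of such a wire reads a node of $U$ that is not soft. By Lemma \ref{lem:soft} and (S2), w.h.p.\ $|S_1|\le c_0n/4$ if $\theta$ is small. Let $S_2$ be the set of nodes read by more than $\Delta$ wires, so that $|S_2|\le kn/\Delta\le c_0n/4$ if $\Delta$ is large. By (\ref{eq:Lambda}) and Lemma \ref{lem:soft}, we can also ensure that Lemma \ref{lem:short} applies and that, for large $n$,
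\begin{equation}\label{eq:L1}
ka_\theta\,e^{-k}\sum_{j<\Delta}\frac{(ka_\theta)^j}{j!}\ge\Lambda_1:=\frac{1+\Lambda}{2}.
\end{equation}
Put $A=3\Delta/\ln\Lambda$ and choose $\kappa\ge1/\beta$ by Lemma \ref{lem:twin}. All these constants depend only on $k$. Given $\varepsilon>0$, take $M,\Gamma,D_0$ from Lemma \ref{lem:short}. It suffices to prove the conclusion with probability $1-\varepsilon-o(1)$ in three cases.

\emph{Case 1: $r=\lceil\kappa\ln n\rceil$.} Apply Lemma \ref{lem:twin} with $\ell_0=(1+\alpha/2)\ln n/\ln\Lambda$. W.h.p.\ at most $n^{1-\alpha/4}$ candidates with $|C|\le\ell_0$ are unrealized. Let $S_3$ consist of the nodes of their cycles, the nodes of all cycles of length at most $\ln n/(2\ln k)$, the set $D_0$, and the nodes that $D_0$ reads. W.h.p.\ $|S_3|=o(n)$.

Let $|S|\le c_0n/4$. Lemma \ref{lem:cycle} gives a cycle $C$ that avoids $S\cup S_1\cup S_2\cup S_3$. The triple $(\Gamma,D_0,C)$ is a candidate, and it is realized because $C$ avoids $S_3$. The resulting attractors agree on $S$, and under every shift they differ on the $|C|>\ln n/(2\ln k)$ nodes of $C$.

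\emph{Case 2: $r>\lceil\kappa\ln n\rceil$.} Generate the network by starting with $\lceil\kappa\ln n\rceil$ input nodes and turning a fixed set of regular nodes into input nodes. The two subcubes of a realized candidate remain invariant, and $D_0$ still does not read $C$. The conclusion of Case 1 is preserved.

\emph{Case 3: $r<\lceil\kappa\ln n\rceil$.} Let $\ell=\lfloor\alpha\ln N/(2\ln k)\rfloor$. As $\Lambda\le k$, Lemma \ref{lem:twin} shows that w.h.p.\ all candidates with $|C|=\ell$ are realized. Call a cycle of length $\ell$ \emph{usable} if it has a two-signed wire and each of its nodes is read by at most $\Delta$ wires, all $\theta$-good.

Given the presence of one cycle or of two disjoint cycles, expose the wires that read them and the depth-$h$ trees of the side nodes. Up to an error $O(n^{-1/2})$ in probability, each cycle node is read by an independent Poisson$(k)$ number of further wires, and all the trees are disjoint. So one cycle is usable with probability $\pi+O(n^{-1/2})$, and two are usable with probability $\pi^2+O(n^{-1/2})$. Here $\pi=\Omega((\Lambda_1/k)^\ell)$ by (\ref{eq:L1}).

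We have $k^\ell=O(n^{1/24})$. The mean number of cycles of length $\ell$ is $(1+o(1))k^\ell/\ell$, and the mean number of pairs of distinct such cycles that meet is $k^{2\ell}\ell^{O(1)}/n=o(1)$. By Chebyshev's inequality, w.h.p.\ there are $\Omega(\Lambda_1^\ell/\ell)$ disjoint usable cycles. All but $O(1)$ of them form candidates with $\Gamma$ and $D_0$. Since $\ell=\Theta(r)$, a set of at most $e^{cr}$ nodes misses one of these cycles if $c$ is small, and the conclusion follows.
\end{proof}

The distance between the twins tends to infinity. Thus, for fixed $K$, the bound remains valid if one ignores all pairs at distance at most $2K$, which no sensor set can separate against $K$ noisy nodes.

\section{Discrimination of Singleton Attractors}

Finally, we consider the special case in which only singleton attractors have to be discriminated. Counting shows that $m$ of them need at least $\log_2m$ sensors. In chaotic networks with input nodes, the requirement can be exponentially larger.

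\begin{theorem}\label{thm:single}
Let $k\ge3$ be fixed, let $r\to\infty$, and let $c$ be as in Theorem \ref{thm:chaos}. The number $m$ of singleton attractors has mean $2^r$. With probability at least $1-\frac k2(\frac58)^{k-1}-o(1)$, which exceeds $0.4$ for large $n$, every set that discriminates all singleton attractors has more than
\[
\min\{cn,e^{cr}\}\ge\min\{cn,m^c\}
\]
nodes.
\end{theorem}

\begin{proof}
Each state satisfies the $n-r$ equations with probability $2^{-(n-r)}$. So $\E m=2^r$, and w.h.p.\ $m\le e^r$. Suppose first that $r\le\lceil\kappa\ln n\rceil$. By Lemma \ref{lem:moment}(b) and the Paley--Zygmund inequality, $m=Z_\emptyset\ge2^r/\ln N$ with probability at least $1-\rho-o(1)$. On this event, Cases 1 and 3 of the proof of Theorem \ref{thm:chaos} apply with $\Gamma=D_0=\emptyset$, and the twins are singleton attractors. For larger $r$ we argue as in Case 2, since a singleton attractor persists when a regular node becomes an input node.
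\end{proof}

For $r=o(n)$, the probability in Theorem \ref{thm:single} cannot be raised to $1-o(1)$. Indeed, with probability bounded away from zero, some node simply negates itself, and then there is no singleton attractor.

\begin{thebibliography}{99}\small
\bibitem{liu} Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, ``Observability of complex systems,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 110, 2013.
\bibitem{sun} L. Sun, W.-K. Ching, and T. Akutsu, ``On the number of observation nodes in Boolean networks,'' arXiv:2407.18560, 2024.
\bibitem{weiss} E. Weiss and M. Margaliot, ``A polynomial-time algorithm for solving the minimal observability problem in conjunctive Boolean networks,'' arXiv:1706.04072, 2017.
\bibitem{kauffman} S. A. Kauffman, ``Metabolic stability and epigenesis in randomly constructed genetic nets,'' \emph{J. Theor. Biol.}, vol. 22, 1969.
\bibitem{cheng17} X. Cheng, T. Tamura, W.-K. Ching, and T. Akutsu, ``Discrimination of singleton and periodic attractors in Boolean networks,'' \emph{Automatica}, vol. 84, 2017.
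\bibitem{cheng20} X. Cheng, W.-K. Ching, S. Guo, and T. Akutsu, ``Discrimination of attractors with noisy nodes in Boolean networks,'' arXiv:2009.13198, 2020.
\bibitem{borriello} E. Borriello and B. C. Daniels, ``The basis of easy controllability in Boolean networks,'' arXiv:2010.12075, 2020.
\bibitem{fiedler} B. Fiedler, A. Mochizuki, G. Kurosawa, and D. Saito, ``Dynamics and control at feedback vertex sets. I,'' \emph{J. Dyn. Differ. Equ.}, vol. 25, 2013.
\bibitem{derrida} B. Derrida and Y. Pomeau, ``Random networks of automata: a simple annealed approximation,'' \emph{Europhys. Lett.}, vol. 1, 1986.
\bibitem{samuelsson} B. Samuelsson and C. Troein, ``Superpolynomial growth in the number of attractors in Kauffman networks,'' \emph{Phys. Rev. Lett.}, vol. 90, 2003.
\bibitem{flyvbjerg} H. Flyvbjerg, ``An order parameter for networks of automata,'' \emph{J. Phys. A}, vol. 21, 1988.
\bibitem{socolar} J. E. S. Socolar and S. A. Kauffman, ``Scaling in ordered and critical random Boolean networks,'' \emph{Phys. Rev. Lett.}, vol. 90, 2003.
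\bibitem{kaufman} V. Kaufman, T. Mihaljev, and B. Drossel, ``Scaling in critical random Boolean networks,'' \emph{Phys. Rev. E}, vol. 72, 2005.
\bibitem{marcus} S. Marcus, A. M. Turner, G. Bunin, and B. Derrida, ``Fixed points of Boolean networks with sparse connections,'' arXiv:2603.01008, 2026.
\bibitem{janson} S. Janson, T. {\L}uczak, T. Turova, and T. Vallier, ``Bootstrap percolation on the random graph $G_{n,p}$,'' \emph{Ann. Appl. Probab.}, vol. 22, 2012.
\bibitem{robinson} R. W. Robinson and N. C. Wormald, ``Almost all regular graphs are Hamiltonian,'' \emph{Random Struct. Algorithms}, vol. 5, 1994.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:cycle}}\label{app}

We hold back a few wires, show that the others expand at a rate close to $\Lambda$ after any small set has been deleted, and use the held wires to close a cycle.

\emph{Step 1: a branching process.} Condition as in Lemma \ref{lem:core}. This determines which wires are live, good and two-signed. W.h.p.\ $\tau/n\to1-s_*$. By Hoeffding's inequality, applied for all values of $t$, the fraction of nodes with a given $g_v$ and a given set of $j$ live wires tends to $2^{-2^k}s_*^j(1-s_*)^{k-j}$. In particular, $(ka+o(1))|U|$ live wires are good, and their owners lie in $U$. The other live wires number $(k(1-a)+o(1))|U|$.

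Expose the latter wires. Call a node of $U$ \emph{clean} if none of them reads it, so that all wires reading a clean node are good. Any fixed number of nodes of $U$ are asymptotically independently clean, each with probability $e^{-k(1-a)}$.

\emph{Reserve} each two-signed good live wire independently with a small probability $\gamma$, and expose the other good live wires. Let $G$ be the graph that these exposed good wires form on the clean nodes, directed from the owner to the node read. The walks of bounded length from a uniform clean node converge to a Galton--Watson tree with at most $k$ children per node, and two independent roots give independent trees. The mean offspring number $\Lambda_\gamma$ tends to $\Lambda$ as $\gamma\to0$. Choose $\gamma$ and $1<\Lambda'<\Lambda''<\Lambda_\gamma$ so that $\ln\Lambda/\ln\Lambda'<1+\eta$.

With positive probability, the root owns a reserved wire and has a child; the rule $x_2\wedge(x_1\oplus x_3)$ allows both. By the Kesten--Stigum theorem, there is $q>0$ such that, for all large $b$, with probability at least $2q$ the root owns a reserved wire and has at least $(\Lambda'')^b$ descendants in generation $b$. Put $B=2\lceil(\Lambda')^b\rceil$, and fix $b$ so large that
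\[
\Pr\big(\Bin(\lceil(\Lambda'')^b\rceil,q)>B\big)\ge\tfrac12 .
\]
Let $H_0$ be the set of clean nodes. Let $H_{j+1}$ consist of the clean nodes that own a reserved wire and have more than $B$ walks of length $b$ in $G$ ending in $H_j$. These sets decrease. By induction on the tree, each has limiting density at least $q$ among the clean nodes. So there is $q'>0$ with the following property: for any $c_0>0$, we can fix $j$ such that w.h.p.
\[
|H_j|\ge2q'n\quad\text{and}\quad|H_j\setminus H_{j+1}|\le c_0n .
\]
Put $\varepsilon=1/(8b^2k^b)$ and take $\delta$ from (S1). None of $b,B,q',\delta$ depends on $c_0$.

\emph{Step 2: deleting a set.} Steps 2 and 3 use only the displayed bounds, (S1) and (S2) for $G$, and the fact that w.h.p.\ $o(n)$ nodes lie on undirected cycles of $G$ of length at most $1/\varepsilon$. They therefore hold for all $S$ at once, and they do not involve the nodes read by reserved wires.

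Let $|S|\le c_0n$. Let $J_0$ consist of $S$, of $H_j\setminus H_{j+1}$, and of the nodes on these undirected cycles, so that $|J_0|\le3c_0n$. Start with $J=J_0$. While some node outside $J$ has two distinct walks in $G$ of length at most $2b$, each ending at its first visit to $J$, add the nodes of both walks to $J$.

A step adds at most $4b$ nodes. Each new node owns a wire into the enlarged set, and the node where the two walks part owns two. After $i$ steps, $J$ thus contains at least $|J|-|J_0|+i$ wires. As long as $|J|\le\delta n$, (S1) gives
\[
i\le|J_0|+\varepsilon(|J_0|+4bi),\qquad\text{and hence}\quad i\le3|J_0| .
\]
For small $c_0$, the process therefore stops with $|J|\le13b|J_0|$.

Let $J^+$ consist of $J$ and the nodes with a walk of length at most $b$ in $G$ to $J$. Applying (S2) $b$ times gives $|J^+|\le q'n$ for small $c_0$. Then $H=H_j\setminus J^+$ has at least $q'n$ nodes and is contained in $H_{j+1}$. All walks of length $b$ from a node of $H$ avoid $J$. At most one of them ends in $J^+$, since otherwise the process would not have stopped. So we can choose, for each node of $H$, exactly $B$ walks of length $b$ that avoid $J$ and end in $H$.

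\emph{Step 3: expansion.} Fix $v\in H$. Let $W_0=\{v\}$, and let $W_{i+1}$ consist of $W_i$ and the ends of the walks chosen from $W_i$. These walks form a graph $T$ with at most $2bB|W_i|$ nodes, all reachable from $v$ in $T$. Suppose that $2bB|W_i|\le\delta n$, and take a spanning tree of $T$ directed away from $v$. By (S1), at most $\varepsilon|T|+1$ wires of $T$ lie outside the tree. If there is such a wire, then $|T|>1/\varepsilon$, because $T$ avoids $J_0$. So their number is at most $2\varepsilon|T|$.

Distinct walks of length $b$ inside the tree have distinct ends. Any other chosen walk is determined by its first wire outside the tree, the position of that wire, and one of at most $k^b$ continuations. Hence
\[
|W_{i+1}|\ge B|W_i|-2\varepsilon|T|\,bk^b\ge\tfrac B2|W_i|\ge(\Lambda')^b|W_i| .
\]
Thus, with $\delta'=\delta/(2bB)$, every $v\in H$ reaches at least $\delta'n$ nodes of $H$ by paths in $G$ that avoid $S$ and have length at most $\ln n/\ln\Lambda'$.

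\emph{Step 4: closing a cycle.} For $z\in H$, let $P_z$ be the set of $v\in H$ that reach $z$ in this way. Then $\sum_z|P_z|\ge\delta'q'n^2$. Each $z\in H$ owns a reserved wire. If this wire reads a node of $P_z$, it closes a cycle of clean nodes that avoids $S$, contains a two-signed wire, and has the required length.

The reserved wires read independent uniform nodes of $U$. So none of them closes such a cycle with probability at most
\[
\prod_{z\in H}\Big(1-\frac{|P_z|}{n}\Big)\le e^{-\delta'q'n}.
\]
The exponent does not depend on $c_0$. For small $c_0$, a union bound over all $S$ with $|S|\le c_0n$ completes the proof. \hfill$\Box$

\end{document}
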